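# An additive lower bound for unrelated machine scheduling with a renewable resource

Claude

*Autonomous unpublished manuscript*

**Abstract** We study makespan minimization on unrelated parallel machines that share one renewable resource, in the model of Grigoriev, Sviridenko and Uetz. Let $p_{\max}$ be the largest finite processing time. Without the resource, makespan $\mathrm{OPT}+p_{\max}$ can be achieved in polynomial time. With the resource, but with identical machines and fixed demands, $(1+\varepsilon)\mathrm{OPT}+p_{\max}$ can be achieved for every $\varepsilon>0$. We show that the combined problem has no guarantee of this kind, with any constant in front of $p_{\max}$, unless P=NP. More precisely, for every $\alpha<1/6$ and every sufficiently small fixed $\varepsilon>0$, it is NP-hard to find a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon^{-\alpha}p_{\max}$. The number of machines is part of the input, and the resource capacity may not be exceeded. The result holds even if every job has a fixed length, a fixed resource demand and at most three eligible machines. The proof forces all short schedules to split the available time into many separate windows, and shows that the losses in these windows add up.

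## 1. Introduction

In the problem $R||C_{\max}$, jobs with machine dependent processing times are to be distributed over parallel machines so that the largest load is as small as possible. The algorithm of Lenstra, Shmoys and Tardos [12] is usually quoted as a 2-approximation, but its guarantee is also additive. It finds a schedule of makespan at most $\mathrm{OPT}+p_{\max}$, where $p_{\max}$ is the largest finite processing time. However long the schedule is, the error is one job.

Grigoriev, Sviridenko and Uetz [7] added a renewable resource to this model. The jobs in process share $k$ units of the resource, and a job may run faster if it receives more units. They gave a 3.75-approximation algorithm. Its first step keeps the additive guarantee: their rounding lemma fixes machines and resource amounts while increasing each machine load by at most $p_{\max}$. The guarantee is lost when the jobs are placed in time. In their concluding remarks, they suggest that formulations which follow the resource over time might do better. They also raise the possibility that the problem is harder to approximate than $R||C_{\max}$.

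For identical machines and fixed resource demands, an additive guarantee has since been recovered. Jansen and Rau [10] achieve makespan $(1+\varepsilon)\mathrm{OPT}+p_{\max}$ for every fixed $\varepsilon>0$. Thus, up to a factor arbitrarily close to one, unrelated machines alone cost one job, and the resource alone costs one job. It is natural to hope that the two together cost a constant number of jobs.

We prove that this is not the case, unless P=NP. The additive term must grow at least polynomially in $1/\varepsilon$, no matter how the running time depends on $\varepsilon$. In this sense the problem of [7] is strictly harder than both of its ingredients.

## 2. Related work and results

**Related work.** Approximating $R||C_{\max}$ within a factor below $3/2$ is NP-hard [12]. The same bound holds for identical and for dedicated machines with a resource [7]. Azar, Panigrahi and Vardi [2] recently excluded every constant factor below 2 under the Almost-Exponential Time Hypothesis. Their result concerns $R||C_{\max}$ itself, so it does not separate the problems with and without a resource.

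For identical machines with resource dependent processing times, Kellerer [11] gave a $(3.5+\varepsilon)$-approximation. Jansen, Maack and Rau [9] gave an asymptotic fully polynomial approximation scheme whose additive term is $O(\varepsilon^{-1}\log\varepsilon^{-1})$ times the largest processing time.

The strongest additive lower bounds that we know for the problem come from bin packing, which is the case of unit jobs and sufficiently many machines. Every constant additive error is NP-hard to achieve there [13], and Doron-Arad [4] extended this to errors $o(\log^*\mathrm{OPT})$. Bin packing cannot give the bounds proved here. It admits both the guarantee $(1+\varepsilon)\mathrm{OPT}+1$, by the method of [5], and the guarantee $\mathrm{OPT}+O(\log\mathrm{OPT})$ [8].

**Results and methodology.** We show that for every positive integer $g$ there is a constant $K=g^{7+o(1)}$ such that it is strongly NP-hard to distinguish between
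$$\mathrm{OPT}=K\,p_{\max}\qquad\text{and}\qquad \mathrm{OPT}>(K+g)\,p_{\max}.$$
In our instances every job has a fixed length, a fixed resource demand and at most three eligible machines.

The starting point is the reduction from three-dimensional matching in [12], with one machine for each triple and with dummy jobs. We place many copies of one matching instance on the same machines. Without a resource this achieves nothing, because a surplus in one copy cancels a deficit in another. We prevent the cancellation by cutting time into windows, one for each copy. Jobs that cut the time axis into slots are a classical device [6]. The difficulty here is that there are no release dates or deadlines to hold them in place, and the scheduler has $g$ job lengths to spare.

Section 3 fixes notation and states the two known results that we use. Section 4 describes the instance. In Section 5 we show that almost all windows survive in every short schedule. One family of machines forces the number of windows to be large, and another forces their lengths to be right.

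Section 6 extracts a large matching from such a schedule. The copies are told apart partly by their resource demands, and partly by lengths taken from a set without arithmetic progressions. Such sets are a known tool in reductions to numerical problems; see for example [1]. Section 7 draws the consequences for algorithms and for time-indexed relaxations, and Section 8 discusses the limits of the result.

## 3. Problem definition and preliminaries

Jobs are processed non-preemptively on $m$ machines, each of which handles one job at a time. If job $j$ runs on machine $i$ with $s\in\{0,\dots,k\}$ units of the resource, it takes time $p_{ijs}$, which is non-increasing in $s$. It holds these units throughout, and the jobs in process may never hold more than $k$ units in total. We write $\mathrm{OPT}$ for the minimum makespan. We allow $p_{ijs}=\infty$ and let $p_{\max}$ be the largest finite value.

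We only need *instances with fixed demands*. Here job $j$ has a length $p_j$, a demand $s_j$ and a set of eligible machines, and
$$p_{ijs}=\begin{cases}p_j&\text{if $i$ is eligible for $j$ and } s\ge s_j,\\ \infty&\text{otherwise.}\end{cases}$$
As in [7], one may replace $\infty$ by a number too large to occur in a good schedule. Then $p_{\max}$ refers to the other entries.

We use rational lengths with $p_{\max}=1$. For fixed $g$, multiplication by a constant makes them integral. Jobs occupy half-open time intervals, and we allow arbitrary real starting times.

An instance of *bounded three-dimensional matching* consists of disjoint sets $X,Y,Z$ of the same size $u$ and a set of triples $T\subseteq X\times Y\times Z$. Each element lies in one, two or three triples, so $u\le|T|\le3u$. A *matching* is a set of pairwise disjoint triples.

**Lemma 1 (Petrank [14]).** *There is a constant $\gamma\in(0,1/2]$ such that it is NP-hard to distinguish bounded instances with a matching of size $u$ from those in which every matching has size at most $(1-\gamma)u$.*

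A set of integers is *progression-free* if $a+b=2c$ implies $a=b=c$ for all its elements $a,b,c$. Let $B(\tau)$ be the least $B$ such that $\{1,\dots,B\}$ has a progression-free subset of size $\tau$.

**Lemma 2 (Behrend [3]).** *We have $B(\tau)=\tau^{1+o(1)}$ as $\tau\to\infty$.*

## 4. The construction

Fix a positive integer $g$ and a bounded matching instance $T$. Let $c$ be a positive integer that depends only on $\gamma$; it is chosen in Lemma 9. In Sections 4–6, the constants hidden by $O(\cdot)$ are absolute. In particular, they do not depend on $c$, $g$ or $T$.

**Parameters.** Put
$$\tau=cg,\qquad B=B(\tau),\qquad \Lambda=760B,\qquad N=\tau\Lambda,\qquad M=2N,$$
$$S=2M^2/g,\qquad D=5SM,\qquad L=2D+\tfrac12,\qquad K=N(L+2D).$$
All of these except $L$ are integers, and $L>N+g$. By Lemma 2 we have $N=g^{2+o(1)}$ and $D=g^{5+o(1)}$, so
$$K=g^{7+o(1)}. \tag{1}$$
Let $\psi_1,\dots,\psi_\tau$ be the elements of a progression-free subset of $\{1,\dots,B\}$.

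**Resource demands.** Every job with positive demand is either a *blocker* or a *light job*, and has a *rank* in $\{1,\dots,R\}$, where $R=\Lambda+D$. Let $m$ be the total number of machines defined below, and put
$$a_\rho=(m+1)^{R-\rho},\qquad k=2ma_1+1.$$
A light job of rank $\rho$ has demand $a_\rho$. A blocker of rank $\rho$ has demand $k-ma_\rho$. Since $k-ma_\rho>k/2$, and $ma_\rho<a_{\rho-1}$ for $\rho>1$, we obtain three rules.

- (R1) No two blockers can run at the same time.
- (R2) A light job cannot run at the same time as a blocker of larger rank.
- (R3) A blocker of rank $\rho$ can run together with any $m$ light jobs of rank at least $\rho$.

For each rank $\rho$ define
$$(N_\rho,L_\rho)=\begin{cases}(\tau\rho,\;L)&\text{if }\rho\le\Lambda,\\ (N,\;L+2(\rho-\Lambda))&\text{if }\rho\ge\Lambda.\end{cases}$$
Note that $L\le L_\rho<2L$, and that $Q_\rho=L_\rho+\frac12$ is an integer.

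**Machines and dedicated jobs.** There are four kinds of machines. Each job in the following list is eligible only for the machine with which it is listed.

1. One *plateau machine* has, for each $\ell\in\{1,\dots,\Lambda\}$, exactly $2L\tau$ blockers of rank $\ell$ and length $1/2$.
2. Each of $M$ *slope machines* has one blocker of length 1 of each rank $\Lambda+1,\dots,R$. It also has $\lfloor (K-D)/p\rfloor-1$ *fillers* of demand zero and length $p=1-1/S$.
3. For each rank $\rho$ and each $q\in\{Q_\rho,\dots,2Q_\rho-1\}$ there is a *ruler*. This machine has $qN_\rho$ light jobs of rank $\rho$ and length $L_\rho/q\in[\frac12,1)$.
4. For each triple in $T$ there is a *triple machine*, with $2DN$ light jobs of rank $\Lambda$ and length 1.

The blockers of rank at most $\rho$ have total length $N_\rho L_\rho$. In particular, all blockers together have length $K$.

**Matching jobs.** A *copy* is a pair $(\ell,t)$ with $1\le\ell\le\Lambda$ and $1\le t\le\tau$, so there are $N$ copies. Copy $(\ell,t)$ has the following *matching jobs*, all of which are light and of rank $\ell$.

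- There is one *element job* for each element of $X\cup Y\cup Z$. Its length is
$$\frac5{38}+\frac{\psi_t}{\Lambda},\qquad \frac6{38}+\frac{\psi_t}{\Lambda},\qquad\text{or}\qquad \frac8{38}-\frac{2\psi_t}{\Lambda},$$
according to whether the element is in $X$, $Y$ or $Z$. It is eligible for the machines of the triples that contain the element.
- For each $x\in X$ that lies in $d$ triples, there are $d-1$ *dummy jobs* of length $1/2$. They are eligible for the machines of these $d$ triples.

The length of every matching job exceeds $1/8$ and is a multiple of $1/\Lambda$. The matching jobs of one copy have total length $|T|/2$.

Every job has at most three eligible machines, and $p_{\max}=1$. For fixed $g$, the number of jobs, the number of machines and the value of $k$ are polynomial in $|T|$.

**Lemma 3.** *If $T$ has a matching of size $u$, then $\mathrm{OPT}=K$.*

*Proof.* By (R1), $\mathrm{OPT}\ge K$. For the converse, divide $[0,K)$ into $N$ intervals of length $L+2D$, one for each copy. Give each interval two slope machines of its own. In the interval of copy $(\ell,t)$, the blockers run as follows. The first slope machine runs its blockers in order of decreasing rank. Then the plateau machine runs blockers of rank $\ell$ for time $L$; we call this period the *plateau* of the copy. Finally, the second slope machine runs its blockers in order of increasing rank.

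Each slope machine is free during two intervals of total length $K-D$, one of which may be empty. These hold at least $\lfloor (K-D)/p\rfloor-1$ fillers.

The blockers of rank at most $\rho$ fill $N_\rho$ disjoint intervals of length $L_\rho$. The ruler with parameters $\rho$ and $q$ runs $q$ jobs in each of them.

During the plateau of a copy, each triple machine first runs $2D$ of its unit jobs. If its triple belongs to the matching, it then runs the three corresponding element jobs of the copy, which have total length $1/2$. Otherwise it runs a dummy job of the copy. This schedules all jobs, and the resource constraint holds by (R3). □

## 5. The structure of short schedules

In this section and in Lemmas 7–9 we fix a feasible schedule of makespan at most $K+g$. We consider the time horizon $[0,K+g)$. By (R1), the total time during which no blocker runs is exactly $g$.

Let $U_\rho$ be the set of times at which no blocker of rank larger than $\rho$ runs. Then $U_1\subseteq\dots\subseteq U_R$, and the measure of $U_\rho$ is
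$$|U_\rho|=N_\rho L_\rho+g. \tag{2}$$
The maximal intervals of $U_\rho$ are called *$\rho$-windows*. By (R1) and (R2), every blocker or light job of rank at most $\rho$ lies within one $\rho$-window.

We first show that there are many windows. The idea is that a schedule with few windows must often switch between slope machines. When a slope machine resumes after a short interruption, its fillers do not fit the interruption exactly.

**Lemma 4.** *For some $\rho\in\{\Lambda,\dots,R-1\}$, more than $N-g$ of the $\rho$-windows contain a blocker.*

*Proof.* Suppose not. List the blockers in order of time. Give height 0 to the blockers of the plateau machine, and height $h$ to those of rank $\Lambda+h$.

For $0\le h<D$, the maximal stretches of the list with heights at most $h$ correspond to the $(\Lambda+h)$-windows that contain a blocker. There are at most $N-g$ of them. Hence at most $M-2g$ pairs of neighbors in the list have one height at most $h$ and the other larger than $h$. Summing over $h$, at most $(M-2g)D$ pairs of neighbors have different heights.

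There are at most $N-g$ maximal stretches of height 0. So the $MD$ blockers of the slope machines form at most $N$ maximal stretches. Cut these into *pieces* of at most $S$ consecutive blockers, using at most $MD/S+N$ pieces. Divide each piece into *runs*, that is, maximal stretches of blockers of one machine.

Two neighbors in a run have different heights, because a slope machine has only one blocker of each rank. The number of runs is therefore at least
$$MD-(M-2g)D=2gD.$$
Call a run a *return* if its machine has an earlier run in the same piece. Each piece has at most $M$ runs that are not returns. Since $gD/2=5M^3\ge MN$, the number of returns is at least
$$2gD-M\Big(\frac{MD}{S}+N\Big)=2gD-\frac{gD}{2}-MN\ge gD. \tag{3}$$

Consider a return of machine $i$. Let $I$ be the time interval from the end of its preceding run to the start of the return. The blockers in $I$ have length 1, and their number $j$ satisfies $1\le j\le S-2$. Let $y$ be the time in $I$ without a blocker, let $w$ be the idle time of machine $i$ in $I$, and let $f$ be the number of fillers it runs in $I$. Then
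$$j+y=|I|=f\,(1-1/S)+w.$$
The integer $Sj-(S-1)f$ is nonzero, since it is congruent to $j$ modulo $S-1$. Hence $y+w\ge|w-y|\ge1/S$.

For a fixed machine, the intervals $I$ are disjoint. The values $y$ sum to at most $g$. The values $w$ sum to at most $g+2$, because the load of a slope machine is at least $K-2$. So each slope machine has at most $(2g+2)S\le4gS$ returns. The total is at most $4gSM<gD$, contradicting (3). □

Next we use the rulers. Call a $\rho$-window *regular* if its length is within $1/10$ of $\mu L_\rho$ for some integer $\mu\ge0$, and call $\mu$ its *multiplicity*.

**Lemma 5.** *For each rank $\rho$, at most $320g$ of the $\rho$-windows are irregular. The multiplicities of the regular $\rho$-windows sum to at most $N_\rho$.*

*Proof.* Write $Q=Q_\rho$, and let $\|x\|$ be the distance from $x$ to the nearest integer. Each ruler of rank $\rho$ has load $N_\rho L_\rho$. By (2), it is idle for time exactly $g$ within $U_\rho$.

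Consider a $\rho$-window of length $xL_\rho$. The ruler with parameter $q$ runs an integral number of jobs of length $L_\rho/q$ in it. Its idle time in the window is therefore at least
$$\frac{L_\rho}{q}\,\|qx\|\ \ge\ \frac12\,\|qx\|. \tag{4}$$

Suppose that the window is irregular, so that $\|x\|>1/(10L_\rho)$. Let $d$ be the least positive integer with $d\|x\|\ge1/40$. Then $d\le\lceil L_\rho/4\rceil\le Q/2$. Moreover, either $d=1$ or $d\|x\|<1/20$. In both cases $\|dx\|=d\|x\|\ge1/40$, and hence
$$\|qx\|+\|(q+d)x\|\ge\frac1{40}\qquad\text{for every integer }q.$$
Sum this over $q=Q,\dots,2Q-1-d$. There are at least $Q/2$ inequalities, and each ruler occurs in at most two of them. By (4), the $Q$ rulers together are idle for time at least $Q/320$ in this window. Their total idle time in $U_\rho$ is $Qg$, which proves the first claim.

If the multiplicities summed to at least $N_\rho+1$, we would have
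$$|U_\rho|\ge(N_\rho+1)\big(L_\rho-\tfrac1{10}\big)>N_\rho L_\rho+g,$$
because $L_\rho>N+g$. This contradicts (2). □

A *cell* is a regular $\Lambda$-window of multiplicity 1. Cells take the place of the plateaus in Lemma 3.

**Lemma 6.** *The number of cells is at most $N$ and at least $N-O(g)$. Moreover,*
$$\sum_{C\text{ cell}}\big|\,|C|-L\,\big|\le g. \tag{5}$$

*Proof.* The upper bound follows from Lemma 5. For the lower bound, take the rank $\rho$ from Lemma 4. A window that contains a blocker has length at least $1/2$. So at least $N-321g$ of the $\rho$-windows are regular with positive multiplicity. The multiplicities sum to at most $N$, and hence at least $N-642g$ of them equal 1.

Let $V$ be the union of the regular $\rho$-windows of multiplicity 1. By (2),
$$|U_\rho\setminus V|\le g+642\,gL_\rho+N/10=O(gL).$$
Since $U_\Lambda\subseteq U_\rho$, the $\Lambda$-windows contained in $V$ have total length at least $NL-O(gL)$. Each of them has length at most
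$$L_\rho+\tfrac1{10}\le L+2(D-1)+\tfrac1{10}<2L-\tfrac1{10},$$
so none is regular with multiplicity 2 or more. The irregular ones have total length $O(gL)$ by Lemma 5. Those of multiplicity 0 are too short to contain a blocker, so their total length is at most $g$. The remaining ones are cells, each of length at most $L+1/10$. As $L>N$, there are at least $N-O(g)$ of them.

For (5), consider the ruler of rank $\Lambda$ with $q=2L$. Its jobs have length $1/2$, and $L$ is the multiple of $1/2$ nearest to the length of any cell $C$. So it is idle for time at least $\big|\,|C|-L\,\big|$ in $C$. Its total idle time in $U_\Lambda$ is $g$. □

## 6. The lower bound

**Theorem 1.** *For every positive integer $g$ there is an integer $K$, with $K=g^{7+o(1)}$ as $g\to\infty$, such that it is strongly NP-hard to distinguish instances with $\mathrm{OPT}=Kp_{\max}$ from instances with $\mathrm{OPT}>(K+g)p_{\max}$. This holds for instances with fixed demands and at most three eligible machines per job, when the number of machines is part of the input.*

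To prove the theorem, we continue with the schedule of Section 5 and turn to the triple machines. A *slot* is a pair $(i,C)$ of a triple machine and a cell. Let $\sigma(i,C)$ be the total length of the matching jobs that machine $i$ runs in $C$. Let $\sigma_{\rm out}$ be the total length of the matching jobs that run outside all cells. Every job on a triple machine has rank at most $\Lambda$, so none of them crosses the boundary of a cell.

**Lemma 7.** *We have*
$$\sigma_{\rm out}+\sum_{(i,C)}\big|\sigma(i,C)-\tfrac12\big|=O(g|T|).$$

*Proof.* The total load of the triple machines is $2DN|T|+N|T|/2=NL|T|$. By (2), their total idle time within $U_\Lambda$ is $g|T|$.

Let $w(i,C)$ be the idle time in slot $(i,C)$, and let $b$ be the number of unit jobs in it. From $|C|=b+\sigma(i,C)+w(i,C)$ and $L=2D+\frac12$ we obtain
$$\sigma(i,C)-\tfrac12=(2D-b)+(|C|-L)-w(i,C).$$
If $\sigma(i,C)<\frac12$, the left side is at distance $\frac12-\sigma(i,C)$ from the nearest integer. Thus
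$$\max\{0,\tfrac12-\sigma(i,C)\}\le\big|\,|C|-L\,\big|+w(i,C).$$
By (5), these deficits sum to at most $2g|T|$.

The matching jobs have total length $N|T|/2$. If $N'$ is the number of cells, Lemma 6 gives
$$\sigma_{\rm out}+\sum_{(i,C)}\big(\sigma(i,C)-\tfrac12\big)=\frac{(N-N')\,|T|}{2}=O(g|T|).$$
Adding twice the sum of the deficits proves the claim. □

Call a slot *clean* if $\sigma(i,C)=1/2$ and all its matching jobs have the same rank.

**Lemma 8.** *All but $O(g\Lambda|T|)$ slots are clean.*

*Proof.* Both $\sigma(i,C)$ and $1/2$ are multiples of $1/\Lambda$. By Lemma 7, they differ for only $O(g\Lambda|T|)$ slots.

Now fix $\ell<\Lambda$. Let $\mathcal C_\ell$ be the set of cells in which some machine runs a matching job of rank at most $\ell$. Each such cell contains an $\ell$-window longer than $1/8$, which is either irregular or has positive multiplicity. Lemma 5 therefore gives
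$$|\mathcal C_\ell|\le\tau\ell+320g.$$
By Lemma 7, the matching jobs in these cells have total length at most $\tau\ell|T|/2+O(g|T|)$. Those of rank at most $\ell$ already account for at least $\tau\ell|T|/2-\sigma_{\rm out}$. So those of rank larger than $\ell$ have total length $O(g|T|)$. Each is longer than $1/8$, and hence their number is $O(g|T|)$.

It follows that only $O(g|T|)$ slots contain both a matching job of rank at most $\ell$ and one of rank larger than $\ell$. Summing over $\ell$ completes the proof. □

**Lemma 9.** *Let $c$ be sufficiently large in terms of $\gamma$. If there is a schedule of makespan at most $K+g$, then $T$ has a matching of size greater than $(1-\gamma)u$.*

*Proof.* We first determine the matching jobs in a clean slot. If one of them is a dummy job, it is the only one. Otherwise they are at most three element jobs, since each is longer than $1/8$.

In the latter case, the terms involving $\psi$ contribute at most $6B/\Lambda<1/38$ in absolute value to the total length. So the numerators, taken from $\{5,6,8\}$, sum to exactly 19. With at most three terms, the only possibility is $5+6+8$. The slot thus contains one element job from each of $X$, $Y$ and $Z$, belonging to copies $(\ell,t)$, $(\ell,t')$ and $(\ell,t'')$, respectively. Their total length is $1/2$, so $\psi_t+\psi_{t'}=2\psi_{t''}$ and hence $t=t'=t''$. By eligibility, the three elements form the triple of the machine.

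Let $\nu$ be the size of a largest matching. Each element job runs only once, so the triples obtained in this way from one copy are pairwise disjoint. A copy also has $|T|-u$ dummy jobs. There are therefore at most $N(|T|-u+\nu)$ clean slots.

On the other hand, $N=cg\Lambda$, so Lemmas 6 and 8 show that the number of clean slots is at least
$$N|T|-O(g\Lambda|T|)\ \ge\ N|T|\,(1-A/c)$$
for an absolute constant $A$. Comparing the two bounds and using $|T|\le3u$, we get
$$\nu\ge u-A|T|/c\ge(1-3A/c)\,u.$$
Any integer $c>3A/\gamma$ will do. □

*Proof (of Theorem 1).* Choose $c$ as in Lemma 9 and apply the construction to the instances of Lemma 1. A matching of size $u$ gives $\mathrm{OPT}=K$ by Lemma 3. If every matching has size at most $(1-\gamma)u$, then $\mathrm{OPT}>K+g$ by Lemma 9. For fixed $g$ the construction takes polynomial time and all its numbers are polynomially bounded. It remains polynomial if all values $p_{ijs}$ are listed explicitly. The estimate for $K$ is (1). □

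## 7. Consequences for algorithms and relaxations

**Lower bounds for algorithms.** Because $K$ is a constant, Theorem 1 also applies to algorithms that may lose a factor $1+\varepsilon$.

**Corollary 1.** *Assume P$\ne$NP, and let $0<\alpha<1/6$. For every sufficiently small fixed $\varepsilon>0$, no polynomial time algorithm always finds a feasible schedule of makespan at most*
$$(1+\varepsilon)\,\mathrm{OPT}+\varepsilon^{-\alpha}p_{\max}.$$
*This holds even for instances with fixed demands and at most three eligible machines per job. In particular, there is no asymptotic approximation scheme whose additive term is a fixed multiple of $p_{\max}$.*

*Proof.* Let $g=\lceil2\varepsilon^{-\alpha}\rceil$. By (1), $\varepsilon K/g=\varepsilon^{1-6\alpha+o(1)}$, which is at most $1/2$ for small $\varepsilon$. On instances with $\mathrm{OPT}=Kp_{\max}$, such an algorithm would return a schedule of makespan at most $(K+g)p_{\max}$. It would thus distinguish the two cases of Theorem 1. □

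The same argument gives a purely additive bound.

**Corollary 2.** *Assume P$\ne$NP, and let $0\le\beta<1/7$. No algorithm that runs in polynomial time whenever $\mathrm{OPT}/p_{\max}$ is bounded by a constant can guarantee makespan $\mathrm{OPT}+O(\mathrm{OPT}^{\beta}p_{\max}^{1-\beta})$.*

*Proof.* By (1), $K^\beta=o(g)$. Fix $g$ so large that the guaranteed error for $\mathrm{OPT}=Kp_{\max}$ is at most $gp_{\max}$. Run the algorithm for the polynomial time it needs in this case, and accept if it returns a feasible schedule of makespan at most $(K+g)p_{\max}$. This distinguishes the two cases of Theorem 1. □

**Lower bound for time-indexed relaxations.** The construction also gives a gap that needs no complexity assumption. After scaling to integral lengths, consider the relaxation with a variable for each job, eligible machine and starting time, in which the variables of each job sum to one. Impose two further conditions.

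- The variables of each machine form a convex combination of schedules for that machine.
- At each time, the variables of the jobs in process form a convex combination of sets that use no job or machine twice and respect the resource capacity.

**Example 1.** Let $X,Y,Z$ be disjoint copies of $\{0,1\}$, and let $T$ consist of the four triples with even sum. Any two triples intersect, so $\mathrm{OPT}>K+g$ by Lemma 9.

Schedule all dedicated jobs as in Lemma 3. In the last half unit of every plateau, let each triple machine run its element jobs in the order $X,Y,Z$ with weight $1/2$, and its dummy job with weight $1/2$. Every matching job is eligible for two machines, so it has total weight one. Each triple machine is an average of two schedules.

To check the second condition, consider a time at which element jobs run. Split the four triples into two pairs so that the triples of each pair differ both in their $X$-element and in the element currently in process. This is possible because any two coordinates take all four combinations of values. Let one pair run element jobs and the other dummy jobs. Both choices are feasible by (R3), and their average is the fractional solution. □

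**Observation 1.** *There are instances with $p_{\max}=1$ and arbitrarily large $K$ for which this relaxation has a solution of makespan $K$, while $\mathrm{OPT}>K+K^{1/7-o(1)}$. In that solution, every job with only one eligible machine is scheduled integrally.*

## 8. Concluding remarks

Unless P=NP, the additive guarantee of the rounding lemma in [7] cannot be carried over to feasible schedules in polynomial time, even with a constant number of extra job lengths and an arbitrarily small relative error. This separates the problem from $R||C_{\max}$ and from identical machine scheduling with fixed resource demands.

The separation concerns additive errors. Our instances have short jobs, and they do not improve the known lower bounds on the worst-case approximation ratio. We also do not claim that the exponents $1/6$ and $1/7$ are best possible. The matching argument needs only $g^{2+o(1)}$ windows, and the remaining factor $g^{5+o(1)}$ in $K$ is spent on keeping them apart.

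Finally, the ranks are encoded by geometrically decreasing demands. The proof therefore needs the capacity to be respected exactly, and $k$ is a polynomial whose degree depends on $g$. It would be interesting to know whether a constant multiple of $p_{\max}$ suffices when the algorithm may use $(1+\varepsilon)k$ units of the resource.
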